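\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}

\def\Rset{\mathbb{R}}
\def\rme{\mathrm{e}}
\def\rmd{\mathrm{d}}
\def\esp{\mathbb{E}}
\def\var{\mathrm{var}}
\def\cov{\mathrm{cov}}
\def\tn{\tilde{n}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{On the Expected Quadratic Term of the Local-to-Zero Cross-Validated Log Likelihood Criterion: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The criterion $\mbox{CVLL}_c$ chooses the bandwidth of a kernel spectral estimate by cross validation over the lowest $n^c$ Fourier frequencies of a sample of size $n$. Hsieh and Hurvich (2026) found the limiting expectation of a quadratic term in its expansion when $4/5<c<1$. We give a short, self-contained proof of their theorem, under slightly weaker assumptions. The proof treats the smoothing weights as a probability distribution. Closeness to zero frequency then adds to each relative variance a nonnegative term, and these terms sum to at most one. This bound yields the condition $c>4/5$ at once. The same computation shows that the condition is sharp.
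\end{abstract}

We study the leave-one-out spectral estimates that enter the local-to-zero cross-validated log likelihood, a bandwidth selector designed for Heteroskedasticity and Autocorrelation Consistent (HAC) standard errors. Our aim is a simple proof of the theorem of Hsieh and Hurvich (2026) on their average mean squared percentage error.

Let
\[
X_t=\mu+\sum_{s=0}^{\infty}\beta_s\epsilon_{t-s}\;,
\]
where the $\epsilon_t$ are iid with $\esp\epsilon_t=0$, $\esp\epsilon_t^2=1$ and $\esp\epsilon_t^4<\infty$. Write $\gamma_r$ for the autocovariances and $f$ for the spectral density. We assume throughout that
\begin{equation}\label{eq:assume}
\sum_{s=0}^{\infty}|\beta_s|<\infty\;,\qquad
\sum_{r=-\infty}^{\infty}r^2|\gamma_r|<\infty\;,\qquad
f(\omega)=\frac{1}{2\pi}\sum_{r=-\infty}^{\infty}\gamma_r\rme^{-ir\omega}>0\;.
\end{equation}
Thus $f$ is twice continuously differentiable and bounded away from zero. These are the assumptions of Hsieh and Hurvich (2026), except that they require $\sum s^{1/2}|\beta_s|<\infty$. For any integer $\ell$, put $\omega_\ell=2\pi\ell/n$ and $f_\ell=f(\omega_\ell)$, and define the periodogram by\footnote{Hsieh and Hurvich (2026) print the factor $2\pi/n$ in the periodogram. We read it as $1/(2\pi n)$, since otherwise the estimates would target $4\pi^2f$. Our normalization of $f^{(2)}$ below is that of their Eq.(0.37).}
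\[
I_\ell=|J_\ell|^2\;,\qquad J_\ell=\frac{1}{\sqrt{2\pi n}}\sum_{t=1}^nX_t\rme^{-it\omega_\ell}\;.
\]
Unless a range is shown, sums over $\ell$ or $p$ run over the residues modulo $n$, and other sums run over all integers.

Parzen's lag window $k$ and its spectral window $K$ are
\[
k(x)=\begin{cases}1-6x^2+6|x|^3\;,&|x|\le 1/2\;,\\ 2(1-|x|)^3\;,&1/2<|x|\le1\;,\\ 0\;,&|x|>1\;,\end{cases}
\qquad
K(\omega)=\frac{3}{8\pi}\left(\frac{\sin(\omega/4)}{\omega/4}\right)^4 .
\]
They satisfy $k(x)=\int_{\Rset}K(\omega)\rme^{ix\omega}\rmd\omega$, because $\frac43k$ is the density of a sum of four independent uniform variables on $[-\frac14,\frac14]$. For a truncation point $0<m<n/2$, let $K_m(\omega)=m\sum_qK(m(\omega+2\pi q))$. The \textit{leave-one-out} estimate of $f_j$ is
\begin{equation}\label{eq:loo}
\hat f_j^j=\sum_{\substack{\ell=1\\ \ell\ne j,\,n-j}}^{n-1}w_{j-\ell}I_\ell\;,\qquad w_\ell=\frac{2\pi}{n}K_m(\omega_\ell)\;.
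\end{equation}
None of $I_1,\ldots,I_{n-1}$ depends on $\mu$, so we set $\mu=0$. The continuous periodic function $K_m$ has Fourier coefficients $k(r/m)/2\pi$. Its Fourier series and discrete Fourier inversion therefore give
\begin{equation}\label{eq:fourier}
w_\ell=\frac1n\sum_rk(r/m)\rme^{-ir\omega_\ell}\;,\qquad
\sum_\ell w_\ell\,\rme^{ir\omega_\ell}=k(\langle r\rangle/m)\;,
\end{equation}
where $\langle r\rangle\le|r|$ is the distance from $r$ to the nearest multiple of $n$. Since $K\ge0$, the weights form a symmetric probability distribution on the residues modulo $n$:
\begin{equation}\label{eq:prob}
0\le w_\ell=w_{-\ell}\le\frac{2m+1}{n}\;,\qquad\sum_\ell w_\ell=1\;.
\end{equation}

Likelihood cross validation for the choice of $m$ goes back to Beltr\~ao and Bloomfield (1987), and Robinson (1991) established its asymptotic optimality for a global error criterion. Both papers use all Fourier frequencies in $(0,\pi)$. HAC inference requires only $f(0)$, which led Xu and Hurvich (2026) to keep only the lowest frequencies. With $\tn=\lfloor n^c\rfloor$ and $0<c<1$, the local criterion is
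\[
\mbox{CVLL}_c(m)=\frac1{\tn}\sum_{j=1}^{\tn}\left[\log\hat f_j^j+\frac{I_j}{\hat f_j^j}\right].
\]
Hsieh and Hurvich (2026) take $m=\tau n^{1/5}$, expand $\tn\,\mbox{CVLL}_c(m)$ in the errors $\hat f_j^j/f_j-1$, and single out the term $\frac12\sum_{j=1}^{\tn}(\hat f_j^j/f_j-1)^2$. Their theorem compares its expectation with
\[
c_0(\tau)=\frac12\left\{\tau\kappa+b_0(\tau)\right\},\qquad
b_0(\tau)=\tau^{-4}\left(h^{(2)}\frac{f^{(2)}(0)}{f(0)}\right)^2,
\]
where $\kappa=\int_{\Rset}k^2(x)\rmd x$, $h^{(2)}=\lim_{x\to0}(1-k(x))/x^2=6$ and $f^{(2)}(0)=\frac1{2\pi}\sum_rr^2\gamma_r$.

Their proof, the only one we know of, replaces $\hat f_j^j$ by a lag-weights estimate, and then replaces the random part of that estimate by its analogue for $\{\epsilon_t\}$. These two steps rest on the uniform approximations (C.7) and (C.9) of Robinson (1991). As quoted, the approximations hold in probability, so a further integrability argument is needed to pass to expectations. The restriction on $c$ then comes from estimating a sum of Dirichlet kernels.

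We need neither approximation, and no Dirichlet kernel. We compute the mean and variance of the weighted periodogram directly, with classical tools that are proved in full below. The periodogram moments in Lemma~\ref{lem:pgram}, and their use in Lemma~\ref{lem:var} to split the variance into a direct and a reflected part, follow Brillinger (1975, Chapter 5); see also Brockwell and Davis (1991, Chapter 10). The dominated convergence argument for the bias is in the manner of Parzen (1957), and Hsieh and Hurvich (2026) use it too. What we add is the observation that the reflected part need not be evaluated frequency by frequency: its sum over $j$ is at most one, by Eq.(\ref{eq:prob}) alone.

\begin{theorem}[Hsieh and Hurvich, 2026, Theorem 0.1]\label{thm:main}
Fix $\tau>0$ and $4/5<c<1$, and take $m=\tau n^{1/5}$, $\tn=\lfloor n^c\rfloor$. Then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\;\frac12\,n^{4/5-c}\sum_{j=1}^{\tn}\esp\left(\frac{\hat f_j^j}{f_j}-1\right)^2=c_0(\tau)\;.
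\end{equation}
\end{theorem}

From here on, $m=\tau n^{1/5}$ and $n>2\max(m,\tn)$. All $O$ and $o$ terms are uniform in $\ell$, $p$ and $0\le j\le\tn$. The lemmas hold for every $0<c<1$.

\begin{proof}
Define the complete weighted average and the overlap of the window with its reflection,
\[
S_j=\sum_\ell w_\ell I_{j-\ell}\;,\qquad\rho_j=\sum_\ell w_\ell w_{2j-\ell}\;.
\]
Adding the squared bias from Lemma~\ref{lem:bias} to the variance from Lemma~\ref{lem:var} gives
\[
n^{4/5}\,\esp(S_j/f_j-1)^2=2c_0(\tau)+n^{4/5}\rho_j+o(1)\;.
\]
By Eq.(\ref{eq:prob}), $\rho_j\le\max_\ell w_\ell=O(n^{-4/5})$, so $S_j/f_j-1$ has $L^2$ norm $O(n^{-2/5})$. The difference $S_j-\hat f_j^j$ consists of at most three terms $w_{j-\ell}I_\ell$, those with $\ell\equiv0,\pm j$. Its $L^2$ norm is $O(n^{-4/5})$, since $\esp I_\ell^2=O(1)$ by Lemma~\ref{lem:pgram}. Hence, by the triangle inequality in $L^2$,
\begin{equation}\label{eq:mse}
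n^{4/5}\,\esp(\hat f_j^j/f_j-1)^2=2c_0(\tau)+n^{4/5}\rho_j+o(1)\;.
\end{equation}
For each $\ell$, the indices $2j-\ell$ with $1\le j\le\tn$ are distinct modulo $n$. Therefore
\begin{equation}\label{eq:overlap}
0\le\sum_{j=1}^{\tn}\rho_j=\sum_\ell w_\ell\sum_{j=1}^{\tn}w_{2j-\ell}\le1\;.
\end{equation}
Sum Eq.(\ref{eq:mse}) over $1\le j\le\tn$ and divide by $2n^c$. By Eq.(\ref{eq:overlap}) the result is $c_0(\tau)+O(n^{4/5-c})+o(1)$, which tends to $c_0(\tau)$ because $c>4/5$.
\end{proof}

\begin{lemma}\label{lem:pgram}
Let $\delta_\ell=1$ if $n$ divides $\ell$, and $\delta_\ell=0$ otherwise. Then
\[
\esp I_\ell=f_\ell+O(n^{-1})\;,\qquad
\cov(I_\ell,I_p)=f_\ell^2(\delta_{\ell-p}+\delta_{\ell+p})+O(n^{-1})\;.
\]
\end{lemma}

\begin{proof}
Grouping terms by their lag,
\begin{equation}\label{eq:dft}
\esp[J_\ell\bar J_p]=\frac1{2\pi n}\sum_r\gamma_r\rme^{-ir\omega_\ell}\sum_{\substack{1\le t\le n\\ 1\le t+r\le n}}\rme^{-it\omega_{\ell-p}}=f_\ell\,\delta_{\ell-p}+O(n^{-1})\;,
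\end{equation}
because the inner sum differs from $n\delta_{\ell-p}$ by at most $|r|$, and $\sum_r|r\gamma_r|<\infty$. The case $p=\ell$ is the first claim.

Next write $J_\ell=\sum_sa_{\ell s}\epsilon_s$, where $a_{\ell s}=(2\pi n)^{-1/2}\sum_{t=1}^n\beta_{t-s}\rme^{-it\omega_\ell}$ and $\beta_s=0$ for $s<0$. The series converges absolutely in $L^4$. By independence,
\[
\esp[\epsilon_s\epsilon_t\epsilon_u\epsilon_v]=\mathbf 1_{\{s=t,\,u=v\}}+\mathbf 1_{\{s=u,\,t=v\}}+\mathbf 1_{\{s=v,\,t=u\}}+(\esp\epsilon_0^4-3)\mathbf 1_{\{s=t=u=v\}}\;,
\]
and so
\[
\cov(I_\ell,I_p)=\big|\esp[J_\ell\bar J_p]\big|^2+\big|\esp[J_\ell J_p]\big|^2+(\esp\epsilon_0^4-3)\sum_s|a_{\ell s}|^2|a_{ps}|^2\;.
\]
The last sum is $O(n^{-1})$, since $|a_{\ell s}|^2\le(\sum_t|\beta_t|)^2/n$ and $\sum_s|a_{ps}|^2=\esp I_p=O(1)$. Applying Eq.(\ref{eq:dft}) to the first two terms, with $J_p=\bar J_{-p}$, gives the second claim.
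\end{proof}

\begin{lemma}\label{lem:bias}
$n^{4/5}(\esp S_j/f_j-1)^2=b_0(\tau)+o(1)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:pgram} and Eq.(\ref{eq:prob}), $\esp S_j=\sum_\ell w_\ell f_{j-\ell}+O(n^{-1})$. Inserting the Fourier series of $f$ and using Eq.(\ref{eq:fourier}),
\[
m^2(f_j-\esp S_j)=\frac1{2\pi}\sum_rm^2\left\{1-k(\langle r\rangle/m)\right\}\gamma_r\rme^{-ir\omega_j}+O(m^2/n)\;.
\]
For uniformity it suffices to consider an arbitrary sequence $j=j_n$ in $[0,\tn]$. Along it $\omega_j\to0$, so the $r$th summand tends to $6r^2\gamma_r$. The summand is bounded in modulus by $6r^2|\gamma_r|$, since $0\le1-k(x)\le6x^2$ for all $x$. By dominated convergence, $m^2(f_j-\esp S_j)\to6f^{(2)}(0)$. The claim follows from $f_j\to f(0)$ and $n^{4/5}=\tau^{-4}m^4$.
\end{proof}

\begin{lemma}\label{lem:var}
$n^{4/5}\,\var(S_j/f_j)=\tau\kappa+n^{4/5}\rho_j+o(1)$.
\end{lemma}

\begin{proof}
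By Lemma~\ref{lem:pgram} and Eq.(\ref{eq:prob}),
\begin{equation}\label{eq:var}
\var(S_j)=\sum_{\ell,p}w_\ell w_p\,\cov(I_{j-\ell},I_{j-p})=\sum_\ell w_\ell f_{j-\ell}^2\,(w_\ell+w_{2j-\ell})+O(n^{-1})\;.
\end{equation}
The function $f^2$ is periodic and continuously differentiable, hence Lipschitz as a function of $\rme^{i\omega}$, with some constant $C$. Since $k$ has total variation $2$, Eq.(\ref{eq:fourier}) gives
\[
w_\ell\,|f_{j-\ell}^2-f_j^2|\le C\left|(1-\rme^{-i\omega_\ell})w_\ell\right|
\le\frac Cn\sum_r\left|k\left(\frac rm\right)-k\left(\frac{r-1}m\right)\right|\le\frac{2C}n\;.
\]
As $\sum_\ell(w_\ell+w_{2j-\ell})=2$, replacing $f_{j-\ell}^2$ by $f_j^2$ in Eq.(\ref{eq:var}) costs at most $4C/n$. Thus
\[
\var(S_j/f_j)=\sum_\ell w_\ell^2+\rho_j+O(n^{-1})\;.
\]
Finally, Parseval's formula gives $n^{4/5}\sum_\ell w_\ell^2=(\tau/m)\sum_rk^2(r/m)$, a Riemann sum that tends to $\tau\kappa$.
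\end{proof}

This completes the proof of Theorem~\ref{thm:main}. The condition $c>4/5$ was not used in deriving Eq.(\ref{eq:mse}), so that equation also covers the other values of $c$. It covers zero frequency as well, since $\hat f_0^0$ in Eq.(\ref{eq:loo}) is the ordinary periodogram average estimate of $f(0)$.

\begin{corollary}\label{cor:sharp}
For $0<c\le4/5$, the limit on the left of Eq.(\ref{eq:main}) exists and exceeds $c_0(\tau)$. The excess is
\[
\frac{\tau\kappa}2\quad\mbox{if }c<4/5\;,\qquad\qquad
\frac1{8\pi}\int_{\Rset}k^2(x)\frac{\sin(4\pi\tau x)}{x}\,\rmd x\quad\mbox{if }c=4/5\;.
\]
Moreover,
\begin{equation}\label{eq:zero}
n^{4/5}\,\esp\big(\hat f_0^0/f(0)-1\big)^2\to2\tau\kappa+b_0(\tau)\;.
\end{equation}
\end{corollary}

\begin{proof}
By Eq.(\ref{eq:mse}), the excess is the limit of $\frac12n^{4/5-c}\sum_{j=1}^{\tn}\rho_j$. By Eq.(\ref{eq:fourier}),
\[
n^{4/5}\rho_j=\frac\tau m\sum_{|r|\le m}k^2\left(\frac rm\right)\cos\left(4\pi\tau\,\frac rm\,\frac j{n^{4/5}}\right).
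\]
If $c<4/5$, the cosines tend to one uniformly, so $n^{4/5}\rho_j=\tau\kappa+o(1)$. This gives the first value, and $j=0$ gives Eq.(\ref{eq:zero}). If $c=4/5$, then $\frac12\sum_{j=1}^{\tn}\rho_j$ is a Riemann sum for
\[
\frac\tau2\int_{-1}^1\int_0^1k^2(x)\cos(4\pi\tau xy)\,\rmd y\,\rmd x\;,
\]
which is the second value. It is positive because $k^2(x)/x$ decreases strictly to zero on $(0,1]$, so that each positive arch of the sine outweighs the negative arch after it.
\end{proof}

The factor $2$ in Eq.(\ref{eq:zero}) is the familiar doubling of the variance at zero frequency; see McElroy and Politis (2022, Section 2). It leaves Theorem~\ref{thm:main} intact but affects its interpretation. Hsieh and Hurvich (2026, Eq.(0.11)) identify $c_0(\tau)$ with the asymptotic mean squared percentage error at zero. By Eq.(\ref{eq:zero}) the two differ, and when $f^{(2)}(0)\ne0$ the minimizer of $c_0$ is $2^{1/5}$ times the value of $\tau$ that is optimal at zero. It is for $c<4/5$ that the normalized expectation converges to one half of the zero-frequency error. Like Theorem~\ref{thm:main}, this concerns a single term of the expansion of $\mbox{CVLL}_c$, and we make no claim about the remaining terms.

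\begin{thebibliography}{9}

\bibitem{BB} Beltr\~ao, K. I. \& Bloomfield, P. (1987) Determining the Bandwidth of a Kernel Spectrum Estimate. \textit{Journal of Time Series Analysis} 8(1), 21--38.

\bibitem{Br} Brillinger, D. R. (1975) \textit{Time Series: Data Analysis and Theory}. Holt, Rinehart and Winston, New York.

\bibitem{BD} Brockwell, P. J. \& Davis, R. A. (1991) \textit{Time Series: Theory and Methods}, 2nd edition. Springer, New York.

\bibitem{HH} Hsieh, M.-C. \& Hurvich, C. (2026) On the Expectation of the Local-to-Zero Cross-Validated Log Likelihood Criterion for Bandwidth Selection in Kernel Spectral Estimation. arXiv:2607.16535.

\bibitem{MP} McElroy, T. S. \& Politis, D. N. (2022) Estimating the Spectral Density at Frequencies Near Zero. arXiv:2208.02300.

\bibitem{Pa} Parzen, E. (1957) On Consistent Estimates of the Spectrum of a Stationary Time Series. \textit{The Annals of Mathematical Statistics} 28(2), 329--348.

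\bibitem{Ro} Robinson, P. M. (1991) Automatic Frequency Domain Inference on Semiparametric and Nonparametric Models. \textit{Econometrica} 59(5), 1329--1363.

\bibitem{XH} Xu, Z. \& Hurvich, C. (2026) A Unified Frequency Domain Cross-Validatory Approach to HAC Standard Error Estimation. \textit{Econometrics and Statistics} 37, 214--229.

\end{thebibliography}

\end{document}
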